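\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{System Realization in Time Nearly Linear in the Horizon,\\ at Any Model Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A realization algorithm turns $T$ estimated Markov parameters into a state-space model of order $n$. Methods that form $n$ singular vectors of a Hankel matrix, exactly or by randomization, need $\Omega(nT)$ operations. We remove the dependence on $n$. For $m$ inputs, $p$ outputs and Markov parameters of norm at most one, our algorithm uses $(p+m)^3\,T\,\mathrm{polylog}((p+m)T/\eps)$ bit operations. With probability at least $1-\eps$ it returns a stable diagonal model of order at most $n$ whose Hankel-norm distance from the data, extended by zero, is within $\eps$ of the best possible. No singular value gap or pole separation is assumed. A second algorithm returns a diagonal model of order at most $n$ that matches, to accuracy $\eps$, the first $T$ Markov parameters of the exact Ho-Kalman model. It does not need stability. Its cost is the same up to factors polylogarithmic in given bounds on the inverse singular value gap and on the growth of that model over the horizon. For real data, both algorithms can return real block-diagonal models.
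\end{abstract}

\section{Introduction}

A standard way to identify the linear time-invariant system
\begin{equation}\label{eq:lti}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,
\end{equation}
with $n$ states, $m$ inputs and $p$ outputs, has two steps. One first estimates $T$ Markov parameters $G_t=CA^{t-1}B$, and then \emph{realizes} them by a state-space model. The usual tool for the second step is the Ho-Kalman algorithm~\cite{hk} in its singular value decomposition (SVD) form~\cite{kung,era}. Oymak and Ozay~\cite{oo} quantified its robustness to estimation error.

Wang and Anderson~\cite{wa} pointed out that this step becomes a bottleneck for large models, and asked how far its cost can be lowered without loss of robustness. They replaced the SVD by a randomized SVD~\cite{hmt}. For $T$ proportional to $n$ they report a reduction from $O(pmn^3)$ to $O(pmn^2\log n)$ operations, with a perturbation bound that is larger by a factor polynomial in the dimensions. Other accelerations multiply by the Hankel matrix using the fast Fourier transform (FFT)~\cite{pt,minster}, which costs $O(nT\log T+n^2T)$ for fixed $p$ and $m$. All of these methods form $n$ singular vectors. When $n$ is proportional to $T$, writing those vectors down already takes quadratic time.

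The best achievable accuracy is described by the theory of Adamyan, Arov and Krein (AAK)~\cite{aak}: the smallest Hankel-norm error of a stable model of order $n$ equals the $(n+1)$st Hankel singular value. Glover's algorithm~\cite{glover} attains this error with dense matrix computations, at a cost cubic in $T$. The theory also underlies methods for approximation by exponential sums~\cite{bm}.

Faster algorithms are known for neighboring problems. Exact scalar data can be realized by Pad\'e approximation in $O(T\log^2T)$ field operations~\cite{bgy}, but this does not fit a lower order to noisy data or control the precision. Linear systems with displacement structure have nearly linear, or \emph{superfast}, solvers~\cite{kkm,pan}. Kapralov, Musco and Sheth~\cite{kms} approximate positive semidefinite Hankel matrices in sublinear time, using the fact that such matrices have polylogarithmic numerical rank. We know of no earlier algorithm that realizes general noisy data, at an arbitrary order and with an error guarantee, in time nearly linear in $T$.

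This paper gives two such algorithms. The first attains the AAK optimum for the zero-extended data up to an additive $\eps$, with no conditioning assumption (Theorem~\ref{thm:opt}). The second reproduces the Ho-Kalman model on the data horizon, with polylogarithmic dependence on its singular value gap and its growth (Theorem~\ref{thm:hk}). Up to logarithmic factors, both use $(p+m)^3T$ \emph{bit} operations. For fixed $p$ and $m$, $T$ proportional to $n$, and inverse polynomial $\eps$, realization with near-optimal Hankel-norm error therefore costs $n\,\mathrm{polylog}\,n$.

The method never forms a singular vector of the Hankel matrix. It represents the model as the stable part of a fraction of two matrix polynomials, obtained from one structured linear system. The main difficulty is to extract that stable part. Its poles can be exponentially ill-conditioned, and the inverse of the denominator can be exponentially large on much of the unit disc. We show that a small random constant added to the denominator makes this inverse polynomially bounded on a random grid. The problem then splits into small independent eigenvalue problems, one for each cell of the grid, and the orders of the pieces add up exactly.

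\section{Preliminaries and Problem Formulation}

We write $\|\cdot\|$ for the spectral norm, $\sigma_j$ for the $j$th largest singular value, $X^*$ for the conjugate transpose, and $r=p+m$. A model $(A,B,C)$ is \emph{stable} if the spectral radius of $A$ is less than one, and \emph{diagonal} if $A$ is a complex diagonal matrix. A diagonal model is described by $n(r+1)$ numbers. The estimate of $D$ needs no processing, so we omit it. Hats mark the data and the Ho-Kalman model, and tildes mark the output of our algorithms.

\subsection{Hankel operators}
For a summable sequence $G=(G_t)_{t\ge1}$ in $\C^{p\times m}$, let
\[
G(z)=\sum_{t\ge1}G_tz^{-t},\qquad \mathcal H(G)=[G_{i+j+1}]_{i,j\ge0}.
\]
Put $\|G\|_H=\|\mathcal H(G)\|$, $\sigma_j(G)=\sigma_j(\mathcal H(G))$ and $\|G\|_\infty=\max_{|z|=1}\|G(z)\|$. If $F$ is a bounded function on the unit circle whose coefficient of $z^{-t}$ is $G_t$ for all $t\geq1$, then $\mathcal H(G)$ is a compression of multiplication by $F$. Hence
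\begin{equation}\label{eq:symbol}
\max_t\|G_t\|\le\|G\|_H\le\|F\|_\infty,\qquad\text{and in particular}\qquad \|G\|_H\le\sum_t\|G_t\|.
\end{equation}
A stable model $G'$ of order $n$ has a Hankel operator of rank at most $n$, so
\begin{equation}\label{eq:lower}
\sigma_{n+1}(G)\le\|G-G'\|_H\le\|G-G'\|_\infty .
\end{equation}
Our data are $\hat G_1,\dots,\hat G_T$, scaled so that $\|\hat G_t\|\le1$. We set $\hat G_t=0$ for $t>T$.

\subsection{System realization by the Ho-Kalman algorithm}
Choose $T_1,T_2\geq1$ with $T_1+T_2=T$, and form
\[
\hat H^-=[\hat G_{i+j+1}],\qquad \hat H^+=[\hat G_{i+j+2}],\qquad 0\le i<T_1,\quad 0\le j<T_2 .
\]
Let $U\Sigma V^*$ be the SVD of $\hat H^-$ truncated to rank $n$. Let $E_1$ denote the first block column of an identity matrix of the appropriate size. The Ho-Kalman model is
\begin{equation}\label{eq:hk}
\hat A=\Sigma^{-1/2}U^*\hat H^+V\Sigma^{-1/2},\qquad \hat B=\Sigma^{1/2}V^*E_1,\qquad \hat C=E_1^*U\Sigma^{1/2}.
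\end{equation}

\subsection{Model of computation}
Fix $\eps\in(0,1/2)$ and put
\[
\Lambda=\log_2(rT\kappa/\eps),
\]
where $\kappa=2$ except in Theorem~\ref{thm:hk}. A number or matrix is \emph{moderate} if its norm has a bound $2^{O(\Lambda)}$ that is known in advance. A quantity can be \emph{computed fast} if, for each fixed $c$, it can be approximated to within $2^{-c\Lambda}$ in $r^3T\Lambda^{O(1)}$ bit operations. The data and any random real numbers are accessed through their leading bits.

We use the following standard operations on moderate inputs, with $\Lambda^{O(1)}$ bits of precision. Matrix polynomials of size $r\Lambda^{O(1)}$ and degree $T\Lambda^{O(1)}$ can be multiplied, evaluated at roots of unity and interpolated fast by the FFT. This covers the product of a block Toeplitz or block Hankel matrix with $r\Lambda^{O(1)}$ columns. For a single matrix of size $r\Lambda^{O(1)}$, a product, a moderate inverse, or a backward stable Hermitian or real symmetric eigendecomposition costs $r^3\Lambda^{O(1)}$ bit operations.

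The question we answer is the following.
\begin{itemize}
\item \emph{Can noisy Markov parameters be realized, as accurately as by dense methods, in time that is nearly linear in $T$ and independent of $n$?}
\end{itemize}

\begin{thm}[informal]
For every $n$, a stable model of order at most $n$ whose Hankel-norm distance from $\hat G$ is within $\eps$ of optimal can be found, with high probability, in $r^3T\Lambda^{O(1)}$ bit operations. So can a model of order at most $n$ that agrees with the Ho-Kalman model to within $\eps$ for $T$ steps, if $\kappa$ bounds the inverse singular value gap and the growth of that model.
\end{thm}

\begin{algorithm}
\caption{Superfast realization}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\hat G_1,\dots,\hat G_T$, order $n$, tolerance $\eps$
\State Find $s$ with $|s-\sigma_{n+1}(\hat G)|\le\eps/8$ \Comment{Lemma~\ref{lem:step}}
\State Draw $\gamma$ uniformly from $[s+\eps/4,\,s+3\eps/8]$
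\State Find matrix polynomials $a,b$ with $\|\hat G-ba^{-1}\|_\infty\le\gamma$ \Comment{Lemma~\ref{lem:frac}}
\State Add a small random constant matrix to $a$ \Comment{lines 5--7: Lemma~\ref{lem:modal}}
\State Cut the disc along a random grid, and expand $a,b$ to low degree on each cell
\State On each cell, diagonalize the local fraction and keep the modes inside the cell
\State \textbf{Return} the model $(\tilde A,\tilde B,\tilde C)$ formed by the modes kept
\end{algorithmic}
\end{algorithm}

\section{Superfast Structured Linear Algebra}

\subsection{Shifted systems and singular values}
In this subsection $H$ is a moderate block Hankel matrix with at most $T$ block rows and columns, whose blocks are $p\times m$ or $m\times p$. Let $Z$ denote the block down-shift of the appropriate size. The matrix $\Delta_1=Z^*H-HZ$ vanishes outside its last block row and column. The matrix $\Delta_2=ZH-HZ^*$ vanishes outside its first block row and column. Therefore
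\begin{equation}\label{eq:comm}
Z^*HH^*-HH^*Z^*=\Delta_1H^*-H\Delta_2^*
\end{equation}
has rank at most $2r$, with factors that can be computed fast.

The next lemma combines this displacement structure~\cite{kkm} with a homotopy in the shift, in the manner of Pan~\cite{pan}. We include a proof because we need the bit cost for indefinite matrices.

\begin{lem}\label{lem:solve}
Suppose that $\zeta\in\C$ and $(HH^*-\zeta I)^{-1}$ are moderate. Then the trace of this inverse, and its product with any moderate matrix with $r\Lambda^{O(1)}$ columns, can be computed fast.
\end{lem}

Spectral projectors are short sums of such inverses, by the classical sinc quadrature for the sign function~\cite{stenger}.

\begin{lem}\label{lem:step}
Let $\delta>0$ be sufficiently small, with $1/\delta$ moderate. There is an explicit function
\[
f(x)=\frac12+\sum_k\frac{\omega_k}{x-\zeta_k}
\]
with $O(\Lambda^2)$ terms, purely imaginary $\zeta_k$, and moderate $\omega_k$, $\zeta_k$ and $1/\zeta_k$, such that $-\delta\le f\le1+\delta$ on $\mathbb R$ and
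\[
|f(x)-\mathbf 1_{x>0}|\le\delta\qquad\text{for real $x$ with }\delta\le|x|\le1/\delta .
\]
Moreover, any one singular value $\sigma_j(H)$ can be computed fast.
\end{lem}

\subsection{Small eigenvalue problems}
For nonnormal matrices we use a theorem of Banks, Garza-Vargas, Kulkarni and Srivastava.

\begin{thm}[\cite{bgks}]\label{thm:eig}
Given $X\in\C^{d\times d}$ with $\|X\|\le1$ and $\delta\in(0,1)$, a randomized algorithm finds, with probability $1-O(1/d)$, a diagonal matrix $X_0$ and an invertible matrix $W$ such that
\[
\|X-WX_0W^{-1}\|\le\delta,\qquad \|W\|\,\|W^{-1}\|=O(d^{2.5}/\delta).
\]
It uses $d^3\,\mathrm{polylog}(d/\delta)$ bit operations.
\end{thm}

Both inequalities can be checked up to a factor polynomial in $d$. For $d$ above an absolute constant, $O(\Lambda)$ repetitions therefore reduce the failure probability to $2^{-c\Lambda}$.

\subsection{Comparison of costs}
Table~\ref{tab:cost} compares the methods for fixed $p$ and $m$. Our gain is in $n$ and $T$. The factor $(p+m)^3$ is larger than the factor $pm$ in~\cite{wa}, so the earlier methods can be cheaper when there are many channels and few states.

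\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Method & Cost & Cost when $T=\Theta(n)$\\\hline
Optimal Hankel-norm approximation~\cite{glover} & $O(T^3)$ & $O(n^3)$\\
Ho-Kalman, as counted in~\cite{wa} & $O(T^2n)$ & $O(n^3)$\\
Partial SVD with the FFT~\cite{pt,minster} & $O(nT\log T+n^2T)$ & $O(n^3)$\\
Stochastic Ho-Kalman, as counted in~\cite{wa} & $O(T^2\log n)$ & $O(n^2\log n)$\\
Theorems~\ref{thm:opt} and~\ref{thm:hk} & $T\Lambda^{O(1)}$ & $n\Lambda^{O(1)}$\\\hline
\end{tabular}
\caption{The last row counts bit operations. The others count arithmetic operations.}\label{tab:cost}
\end{table}

\section{Main Results}

We state the two lemmas behind Algorithm~\ref{alg:main} and then the guarantees. The proofs of the lemmas and theorems are in the appendix. Zeros are counted with multiplicity.

The first lemma solves the suboptimal Nehari-Takagi problem. The existence of such a fraction is classical~\cite{aak,bh,glover}, and our construction follows the indefinite-metric approach of Ball and Helton~\cite{bh}. What we need in addition is that it comes from one structured system and that every quantity in it is moderate.

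\begin{lem}[Polynomial fraction]\label{lem:frac}
Suppose that $\gamma>0$ and $(\gamma^2I-\mathcal H(\hat G)^*\mathcal H(\hat G))^{-1}$ are moderate. Let $\nu$ be the number of singular values $\sigma_j(\hat G)$ that exceed $\gamma$. One can compute fast an $m\times m$ polynomial $a$ and a $p\times m$ polynomial $b$, of degree at most $T$ and with moderate coefficients, such that
\[
\|a(z)^{-1}\|\le1,\qquad \|\hat G(z)-b(z)a(z)^{-1}\|\le\gamma\qquad(|z|=1),
\]
and $\det a$ has at most $\nu$ zeros in the unit disc. If the data are real, so are $a$ and $b$.
\end{lem}

The second lemma is the central step. Its cells and local expansions are adapted from Moroz's algorithm for well-conditioned scalar polynomials~\cite{moroz}. Random perturbation combined with a random grid was used for the matrices $zI-X$ in~\cite{bgks}. Here the denominator can have $mT$ zeros of any conditioning, and only its $m\times m$ constant coefficient is perturbed.

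\begin{lem}[Modal form]\label{lem:modal}
Let $a$ and $b$ be $m\times m$ and $p\times m$ polynomials of degree at most $T$ with moderate coefficients. Suppose that $\|a(z)^{-1}\|\le1$ for $|z|=1$ and that $\det a$ has $\nu$ zeros in the unit disc. Put
\[
F_t=\frac1{2\pi\ii}\oint_{|z|=1}z^{t-1}b(z)a(z)^{-1}\,dz,\qquad t\ge1 .
\]
A randomized algorithm with $r^3T\Lambda^{O(1)}$ bit operations returns, with probability at least $1-\eps$, a stable diagonal model of order $\nu$ whose Markov parameters satisfy
\[
\sum_{t\ge1}\|F_t-\tilde G_t\|\le\eps,\qquad \|\tilde G_t\|\le K(1-1/K)^t
\]
for a moderate $K$. If $a$ and $b$ are real, the model can instead be taken real and block diagonal. Its blocks then have size at most two, apart from $O(\log 2T)$ blocks of size $O(m\Lambda)$.
\end{lem}

\begin{thm}[Optimal realization]\label{thm:opt}
Let $\hat G_1,\dots,\hat G_T\in\C^{p\times m}$ have norm at most one, let $n\ge0$, and let $\eps\in(0,1/2)$. Algorithm~\ref{alg:main} uses
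\[
(p+m)^3\,T\,\log^{O(1)}\big((p+m)T/\eps\big)
\]
bit operations. With probability at least $1-\eps$ it returns a stable diagonal model $\tilde G$ of order at most $n$ such that
\[
\|\hat G-\tilde G\|_H\le\sigma_{n+1}(\hat G)+\eps,\qquad
\|\hat G-\tilde G\|_\infty\le O(\Lambda)\,\big(\sigma_{n+1}(\hat G)+\eps\big).
\]
For real data the model can instead be taken real and block diagonal, as in Lemma~\ref{lem:modal}.
\end{thm}

By~\eqref{eq:lower}, the first bound is optimal up to $\eps$, and the second is optimal up to $\eps$ and a logarithmic factor. The theorem gives a robustness guarantee that does not involve the smallest Hankel singular value of the true system.

\begin{cor}[Robustness]\label{cor:robust}
Let $G$ be the Markov sequence of a stable system~\eqref{eq:lti} of order at most $n$. With probability at least $1-\eps$, the model of Theorem~\ref{thm:opt} satisfies
\[
\|G-\tilde G\|_H\le2\sqrt T\,\big\|[\hat G_1-G_1,\ \dots,\ \hat G_T-G_T]\big\|+2\sum_{t>T}\|G_t\|+\eps .
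\]
\end{cor}
\begin{proof}
By~\eqref{eq:lower}, $\sigma_{n+1}(\hat G)\le\|\hat G-G\|_H$, so $\|G-\tilde G\|_H\le2\|\hat G-G\|_H+\eps$. Split $\hat G-G$ into its first $T$ terms and the rest. The Hankel operator of the first part has at most $T$ nonzero block rows, each a submatrix of $[\hat G_1-G_1,\dots,\hat G_T-G_T]$ padded with zeros. Apply~\eqref{eq:symbol} to the rest.
\end{proof}

The corollary is useful when the impulse response has decayed by time $T$. The Ho-Kalman algorithm needs no such decay, and neither does the next theorem.

\begin{thm}[Superfast Ho-Kalman]\label{thm:hk}
Let $\|\hat G_t\|\le1$, $n\geq1$ and $\eps\in(0,1/2)$, and let $(\hat A,\hat B,\hat C)$ be the model~\eqref{eq:hk}. Suppose we are given $\kappa\ge2$ with
\begin{equation}\label{eq:kappa}
\sigma_n(\hat H^-)-\sigma_{n+1}(\hat H^-)\ge1/\kappa,\qquad \max_{0\le t\le T}\|\hat A^t\|\le\kappa .
\end{equation}
A randomized algorithm with $(p+m)^3\,T\,\log^{O(1)}((p+m)T\kappa/\eps)$ bit operations returns, with probability at least $1-\eps$, a diagonal model of order at most $n$ with the following properties.
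\begin{enumerate}
\item[(i)] $\|\tilde C\tilde A^{t-1}\tilde B-\hat C\hat A^{t-1}\hat B\|\le\eps$ for $1\le t\le T$.
\item[(ii)] If also $\sigma_n\big([\hat C\hat A^{i+j}\hat B]_{0\le i<T_1,\,0\le j<T_2}\big)\ge1/\kappa$, then the order is exactly $n$, and some invertible $W$ satisfies
\[
\max\big\{\|W\tilde AW^{-1}-\hat A\|,\ \|W\tilde B-\hat B\|,\ \|\tilde CW^{-1}-\hat C\|\big\}\le\eps .
\]
\end{enumerate}
For real data the model can instead be taken real and block diagonal, with blocks of size $O(m\Lambda)$.
\end{thm}

Under the hypothesis of (ii), any bound on the error of $\hat A$, $\hat B$ and $\hat C$, such as those of~\cite{oo}, holds for our model after a change of basis, with an additive loss of $\eps$. The dimension factors that the randomized SVD introduces in~\cite{wa} do not appear. The matrix $W$ has $n^2$ entries and is not computed.

\begin{remark}
Suppose that the noise-free matrix $H^-$ has rank $n$ and that $\|\hat H^--H^-\|\le\sigma_n(H^-)/4$. By Weyl's inequality the gap in~\eqref{eq:kappa} is then at least $\sigma_n(H^-)/2$. The cost in Theorem~\ref{thm:hk} is nearly linear in $T$ when $\kappa/\eps$ is polynomial in $T$. The bound is not nearly linear when the gap is exponentially small or the model grows exponentially in $T$. Theorem~\ref{thm:opt} has neither restriction.
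\end{remark}

\section{Conclusion}

For a fixed number of inputs and outputs, a model of any order with near-optimal Hankel-norm error can be computed from $T$ Markov parameters in nearly linear time and with polylogarithmic precision. The same holds for the Ho-Kalman model when its inverse gap and its growth are polynomially bounded. When $n$ is proportional to $T$, these costs match the size of the output up to logarithmic factors.

The results are complexity bounds. We have not optimized the powers of the logarithm or implemented the algorithms, so we make no claim about the size at which they become faster in practice. We also leave open whether the factor $(p+m)^3$ can be brought close to $pm$.

\appendix
\section{Proofs}

Each tolerance below has a moderate reciprocal. The working precision is chosen after the tolerances. An algorithm is stopped if it exceeds its time bound, which can happen only in its failure event.

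\subsection{Proof of Lemma~\ref{lem:solve}}

\emph{A formula for the inverse.} Let $M=HH^*-\zeta I$ have $k$ block rows. Let $J$ have an identity block in its top right corner and zeros elsewhere, and put $Z_\pm=Z\pm J$. These matrices are unitary, and $Z_\pm^k=\pm I$. By the adjoint of~\eqref{eq:comm},
\[
Z_+M-MZ_-=(ZM-MZ)+JM+MJ=XY^*,
\]
where $X$ and $Y$ are moderate, have at most $4r$ columns, and can be computed fast. Multiplying by $M^{-1}$ on both sides gives $M^{-1}Z_+-Z_-M^{-1}=(M^{-1}X)(Y^*M^{-1})$. A telescoping sum then yields
\begin{equation}\label{eq:inv}
M^{-1}=\frac12\sum_{i=0}^{k-1}Z_-^i\,(M^{-1}X)(Y^*M^{-1})\,Z_+^{k-1-i}.
\end{equation}

Call $M^{-1}X$ and $Y^*M^{-1}$ the generators. The right side of~\eqref{eq:inv} is a product of two block Toeplitz matrices built from them, so it can be applied fast on either side. An error in the generators is amplified by at most a moderate factor. The matrix $\sum_iZ_+^{k-1-i}Z_-^i$ sends block $j\in\{0,\dots,k-1\}$ to block $j-1$ modulo $k$, with weight $k-2j$. By cyclicity, the trace of~\eqref{eq:inv} can therefore also be computed fast. It remains to find the generators.

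\emph{Homotopy.} Write $\zeta=\theta+\ii\tau$. Since $M^{-1}$ is moderate, we may move $\zeta$ slightly and assume that $1/|\tau|$ is moderate. Put
\[
M_j=HH^*-(\theta+\ii2^j\tau)I .
\]
Then $\|M_j^{-1}\|\le1/(2^j|\tau|)$, and so $\|I-M_j^{-1}M_{j-1}\|\le1/2$. For decreasing $j$ we construct matrices $N_j$ that can be applied fast and satisfy
\begin{equation}\label{eq:prec}
\|N_j-M_j^{-1}\|\le\frac1{8\|M_j\|}.
\end{equation}
We start at a positive index $j=O(\Lambda)$ with $2^j|\tau|\ge20\|HH^*-\theta I\|$. There $N_j=(-\ii2^j\tau)^{-1}I$ satisfies~\eqref{eq:prec}.

Given $N_j$, we have
\[
\|I-N_jM_{j-1}\|\le\|I-N_jM_j\|+\|N_jM_j\|\,\|I-M_j^{-1}M_{j-1}\|\le\tfrac18+\tfrac9{16}<\tfrac34 .
\]
In the same way $\|I-M_{j-1}N_j\|<3/4$. The iteration $x\leftarrow x+N_j(y-M_{j-1}x)$ and its analogue for rows are thus contractions. In $O(\Lambda)$ steps they give the generators of $M_{j-1}^{-1}$ to any accuracy $2^{-c\Lambda}$. Rounding adds at most four times the error of one step.

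Define $N_{j-1}$ by~\eqref{eq:inv} with these computed generators. Its accuracy does not depend on that of $N_j$ beyond~\eqref{eq:prec}, so errors do not accumulate over $j$. At $j=0$ we have the generators of $M^{-1}$, after $O(\Lambda^2)$ fast products in all. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Put $h=1/\ln(1/\delta)$ and
\[
f(x)=\frac12+\frac h\pi\sum_{|k|\le3/h^2}\frac{x\,\ee^{kh}}{x^2+\ee^{2kh}}
=\frac12+\operatorname{sign}(x)\,\frac h{2\pi}\sum_{|k|\le3/h^2}\operatorname{sech}(kh-\ln|x|).
\]
The first expression has the required partial fractions, with poles $\pm\ii\ee^{kh}$. The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\omega/2)$. Poisson summation therefore gives
\[
h\sum_{k\in\mathbb Z}\operatorname{sech}(kh-y)=\pi+O(\ee^{-\pi^2/h})
\]
uniformly in real $y$. All terms are positive, so $-\delta\le f\le1+\delta$. When $|\ln|x||\le1/h$, the omitted terms contribute $O(\ee^{-2/h})=O(\delta^2)$. This proves the claims about $f$.

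Let $d$ be the size of $HH^*$. We may assume $j\le d$, since otherwise $\sigma_j(H)=0$. Let $\theta$ range between $0$ and a moderate upper bound for $\|H\|^2$. Take $\delta\le1/(8d)$ so small that $1/\delta$ exceeds this bound. By Lemma~\ref{lem:solve}, $\tr f(HH^*-\theta I)$ can be computed fast to within $1/8$.

This trace is at least $j-1/8$ if $\sigma_j(H)^2\ge\theta+\delta$. It is at most $j-7/8$ if $\sigma_j(H)^2\le\theta-\delta$. Comparing the computed trace with $j-1/2$ thus certifies either $\sigma_j(H)^2>\theta-\delta$ or $\sigma_j(H)^2<\theta+\delta$. Bisection finds $\sigma_j(H)^2$ to within $2\delta$ in $O(\Lambda)$ steps. \qed

\subsection{Proof of Lemma~\ref{lem:frac}}

We work in vector-valued $L^2$ of the unit circle. Let $H^2$ be the closed span of the nonnegative powers of $z$. Let $P_+$ be the projection onto it, and let $P_-=I-P_+$. On functions, $^*$ denotes the pointwise adjoint. The Hankel operator of the data is $\mathcal Hx=P_-(\hat Gx)$ for $x\in H^2$, and $\mathcal H^*y=P_+(\hat G^*y)$. The operator $R=\gamma^2I-\mathcal H^*\mathcal H$ preserves the polynomials of degree less than $T$ and equals $\gamma^2I$ on $z^TH^2$.

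\emph{Step 1: a constant Hermitian form.} For $v=(v_1,v_2)\in\C^m\times\C^p$, define
\begin{equation}\label{eq:abew}
a=R^{-1}(v_1+\hat G^*v_2),\qquad e=\mathcal Ha+v_2,\qquad b=\hat Ga-e,\qquad w=\gamma^2a-\hat G^*e .
\end{equation}
Then $a$ and $b=P_+(\hat Ga)-v_2$ are polynomials of degree at most $T$. Also $P_+w=Ra-\hat G^*v_2=v_1$. So $w$ and $e$ contain no positive powers of $z$, and their constant terms are $v_1$ and $v_2$.

For a second vector $v'$, with functions $a',e',b',w'$,
\[
\gamma^2a'^*a-e'^*e=a'^*(w+\hat G^*e)-(\hat Ga'-b')^*e=a'^*w+b'^*e .
\]
The right side has no positive powers. Exchanging $v$ and $v'$ and conjugating shows that it has no negative powers either. It therefore equals its constant term $a'(0)^*v_1+b'(0)^*v_2$. Hence there is a Hermitian $r\times r$ matrix $\Phi$ with
\begin{equation}\label{eq:phi}
\gamma^2a'(z)^*a(z)-e'(z)^*e(z)=v'^*\Phi v\quad(|z|=1),\qquad \Phi v=(a(0),b(0)).
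\end{equation}
The linear maps in~\eqref{eq:abew} and the matrix $\Phi$ are moderate. They can be computed fast by Lemma~\ref{lem:solve}, applied to the adjoint of the $T\times T$ block Hankel matrix of the data.

\emph{Step 2: $\Phi^{-1}$ is moderate.} Write $\Phi v=(\alpha,\beta)$ and $a_1=(a-\alpha)/z$. From $\hat Ga=e+b$ and $\gamma^2a=w+\hat G^*e$ we get
\[
\mathcal Ha_1=(e+\beta-\hat G\alpha)/z,\qquad \gamma^2a_1=P_+(\hat G^*e/z)=\mathcal H^*(e/z).
\]
Thus $Ra_1=\mathcal H^*\big((\hat G\alpha-\beta)/z\big)$, and $\|a_1\|$ is at most a moderate multiple of $\|\Phi v\|$. The same then holds, in turn, for $a=\alpha+za_1$, for $e=z\mathcal Ha_1-\beta+\hat G\alpha$, and for $w$. It holds for $v$ because $v$ consists of the constant terms of $w$ and $e$.

\emph{Step 3: the fraction.} At $z=1$, equation~\eqref{eq:phi} reads $\Phi=\Theta^*\operatorname{diag}(\gamma^2I_m,-I_p)\Theta$, where $\Theta v=(a(1),e(1))$. Since $\Phi$ is invertible, so is the square matrix $\Theta$. Hence $\Phi$ has exactly $m$ positive eigenvalues. By Step 2, an approximate eigendecomposition of $\Phi$ gives a moderate matrix $X\in\C^{r\times m}$ with $X^*\Phi X\succeq\gamma^2I$. It can be taken real for real data.

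From now on let $a,e,b,w$ be the matrix functions obtained by applying~\eqref{eq:abew} to the columns of $X$. On the circle,
\[
\gamma^2a^*a-e^*e\succeq\gamma^2I .
\]
Hence $\|a^{-1}\|\le1$, and $\hat G-ba^{-1}=ea^{-1}$ has norm at most $\gamma$.

\emph{Step 4: counting zeros.} By the Smith form, the number of zeros of $\det a$ in the disc is the codimension of $aH^2$ in $H^2$. As $R$ is invertible, this is the dimension of
\[
\mathcal X=\{x\in H^2:\ Rx\perp aH^2\}.
\]
For $x\in\mathcal X$, put
\[
\psi=\gamma^2a^*x-e^*\mathcal Hx=w^*x+e^*P_+(\hat Gx).
\]
The second expression shows that $\psi\in H^2$. For $g\in H^2$ we have $P_-(eg)=\mathcal H(ag)$, so $\langle\psi,g\rangle=\langle Rx,ag\rangle=0$. Therefore $\psi=0$, that is, $\gamma^2x=(ea^{-1})^*\mathcal Hx$ pointwise.

It follows that $\gamma\|x\|\le\|\mathcal Hx\|$, so $\langle Rx,x\rangle\le0$ on $\mathcal X$. But $R$ is positive definite on a subspace of codimension $\nu$. Hence $\dim\mathcal X\le\nu$. \qed

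\subsection{Proof of Lemma~\ref{lem:modal}}

We use the matrix form of Rouch\'e's theorem. If $g$ and $g_1$ are square matrix polynomials and $\|g^{-1}(g_1-g)\|<1$ on the boundary of a region, then $\det g$ and $\det g_1$ have equally many zeros in it. This follows from the argument principle along the segment from $g$ to $g_1$.

\emph{Step 1: perturbation.} Let $M\ge1$ be a moderate bound for $\|a\|$ and $\|b\|$ on the closed unit disc. Put
\[
s_*=1-\frac1{4TM},\qquad \xi=\frac{\eps}{24\,TM^2m},\qquad a_\xi=a+\xi\Omega,
\]
where the entries of $\Omega\in\mathbb R^{m\times m}$ are independent and uniform on $[-1,1]$. By Bernstein's inequality, the derivative of $a$ has norm at most $TM$ on the disc. For $s_*\le|z|\le1$ we thus have $\|a^{-1}\|\le4/3$ and $\|a_\xi^{-1}\|\le2$. So $\det a_\xi$ has exactly $\nu$ zeros in $|z|<s_*$.

Move the contour that defines $F_t$ to $|z|=s_*$, and let $F'_t$ be the same integral with $a_\xi$ in place of $a$. Then
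\begin{equation}\label{eq:pert}
\sum_{t\ge1}\|F_t-F'_t\|\le3Mm\xi\sum_{t\ge1}s_*^t\le\eps/2 .
\end{equation}

\emph{Step 2: the grid.} Let $N$ be the power of two in $[16T,32T)$. Draw $u$ uniformly from $[3/4,7/8]$ and $\varphi$ uniformly from $(0,\pi/N)$, independently. Put
\[
\rho_0=1+1/T,\qquad \rho_j=\rho_0u(3/4)^{j-1},\qquad s_j=\rho_0-\rho_j\qquad(j\ge1).
\]
Note that $1/8\le s_1\le1/2$. The grid consists of the circle $|z|=s_*$, the circles $|z|=s_j$ with $s_j<s_*$, and the rays at angles $2\pi l/N\pm\varphi$ between radii $s_1$ and $s_*$. Every index $j$ that is used has $\rho_j>1/T$. So there are $O(\log2T)$ rings and $O(T\log2T)$ cells.

Give the central disc the center $z_0=0$ and the scale $\rho=\rho_0$. Any other cell has some inner radius $s_j$ and is symmetric about some angle $\pi l/N$. Give it $z_0=s_j\ee^{\ii\pi l/N}$ and $\rho=\rho_j$. Its points are within $\rho_j/4+\pi/N\le\rho_j/2$ of $z_0$. Thus, in the local variable $x=(z-z_0)/\rho$,
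\begin{equation}\label{eq:local}
\text{each cell lies in }|x|\le1/2,\qquad\text{and}\qquad |x|\le1\text{ implies }|z|\le1+1/T .
\end{equation}

\emph{Step 3: $a_\xi^{-1}$ is moderate on the whole grid.} Fix $z\in\C$. We start with the column-distance argument of smoothed analysis~\cite{sst}. If $\|a_\xi(z)^{-1}\|>y$, then some column of $a_\xi(z)$ is within $\sqrt m/y$ of the span of the others. Condition on those other columns and choose a unit vector orthogonal to them. One of its coordinates has modulus at least $m^{-1/2}$. Given all other entries of $\Omega$, the corresponding entry must then lie in an interval of length at most $2m/(\xi y)$. A union bound over the columns gives
\[
\Pr\{\|a_\xi(z)^{-1}\|>y\}\le\frac{m^2}{\xi y},\qquad\text{and hence}\qquad \mathbb E\,\|a_\xi(z)^{-1}\|^{1/2}\le\frac{2m}{\sqrt\xi}.
\]
By Fubini's theorem and Markov's inequality, with probability at least $1-\eps/4$ the area integral satisfies
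\[
\mathcal I=\int_{|z|\le2}\|a_\xi(z)^{-1}\|^{1/2}\,dA\le\frac{32\pi m}{\eps\sqrt\xi}.
\]

Now fix $\Omega$. The polynomial $\det a_\xi$ has at most $mT$ zeros. Each radius $s_j$ that can occur is uniform on an interval of length at least $1/(8T)$, and the rays lie in $|z|\ge1/8$. For $\eta\le1/16$, a given point is therefore within $\eta$ of a random circle or ray with probability $O(\eta T\log2T)$. Choose $\eta$, with $1/\eta$ moderate, so that with probability at least $1-\eps/4$ no zero is this close.

The logarithm of the norm of an analytic matrix function is subharmonic. So $\|a_\xi^{-1}\|^{1/2}$ is subharmonic away from the zeros. At every point $z$ of a random circle or ray, the mean value inequality gives
\[
\|a_\xi(z)^{-1}\|^{1/2}\le\mathcal I/(\pi\eta^2).
\]
The circle $|z|=s_*$ was handled in Step 1. We conclude that, with probability at least $1-\eps/2$,
\begin{equation}\label{eq:grid}
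\|a_\xi(z)^{-1}\|\le K_0\quad\text{on the boundary of every cell},
\end{equation}
for a moderate $K_0\geq1$. Assume this from now on.

\emph{Step 4: local fractions.} By~\eqref{eq:local} and $(1+1/T)^T<3$, both $a_\xi$ and $b$ have norm at most $4M$ on $|x|\le1$. By Cauchy's estimate, so do their Taylor coefficients in $x$. Let $\delta\le1/(6K_0)$ be a power of two, to be fixed in Step 6. Choose $k=O(\Lambda)$, at least a large constant, so that truncation below degree $k$ has error at most $\delta$ on $|x|\le1/2$.

The $i$th Taylor coefficient of a polynomial $\sum_tg_tz^t$ is
\[
\sum_tg_t\binom ti\rho^iz_0^{t-i}.
\]
For a fixed ring and fixed $i$, these sums over all centers form one discrete Fourier transform of length $2N$, up to phase factors. The weights satisfy $\binom ti\rho^i|z_0|^{t-i}\le\rho_0^T<3$. So all the truncations can be computed fast.

Let $b_{\rm loc}$ be the rounded truncation of $b$. Let $a_{\rm loc}$ be the rounded truncation of $a_\xi$ plus $\delta x^kI$. On the closed cell they differ from $b$ and $a_\xi$ by at most $3\delta$. By~\eqref{eq:grid}, $\det a_{\rm loc}$ and $\det a_\xi$ have equally many zeros in the cell. On its boundary,
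\begin{equation}\label{eq:locerr}
\|a_{\rm loc}^{-1}\|\le2K_0,\qquad \|b_{\rm loc}a_{\rm loc}^{-1}-ba_\xi^{-1}\|=O(\delta K_0^2M).
\end{equation}

\emph{Step 5: local modes.} The polynomial $a_{\rm loc}/\delta$ is monic of degree $k$. Its block companion matrix $A_0$, of size $km$, gives a realization
\[
b_{\rm loc}(x)a_{\rm loc}(x)^{-1}=C_0(xI-A_0)^{-1}B_0,\qquad \det(xI-A_0)=\det(a_{\rm loc}(x)/\delta),
\]
with moderate $A_0$, $B_0$ and $C_0$. The resolvent of $A_0$ is moderate on the boundary of the cell. Indeed, the first $k-1$ block rows of $(xI-A_0)v=y$ say that $v_{i+1}=xv_i-y_i$. The last row then expresses $a_{\rm loc}(x)v_1$ as a moderate linear function of $y$, and~\eqref{eq:locerr} applies.

Apply Theorem~\ref{thm:eig}, after scaling, to obtain $A_0'=W\operatorname{diag}(x_i)W^{-1}$ close to $A_0$, with $W$ and $W^{-1}$ moderate. With repetition, this succeeds on all cells with probability at least $1-\eps/2$. Take the backward error small enough, relative to the resolvent bound, that:
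\begin{itemize}
\item $A_0'$ and $A_0$ have equally many eigenvalues in the cell;
\item the resolvent of $A_0'$ is moderate on the boundary;
\item replacing $A_0$ by $A_0'$ changes the transfer function by at most $\delta$ on the boundary.
\end{itemize}
By the second property, each eigenvalue is at distance at least $2^{-O(\Lambda)}$ from the boundary. We can therefore decide which eigenvalues lie inside. In the variable $z$,
\[
C_0(xI-A_0')^{-1}B_0=\sum_i\frac{\mathbf c_i\mathbf b_i}{z-\lambda_i},\qquad \lambda_i=z_0+\rho x_i,
\]
where $\mathbf c_i$ is the $i$th column of $C_0W$ and $\mathbf b_i$ is the $i$th row of $\rho W^{-1}B_0$. Keep the modes whose $\lambda_i$ lies in the cell. Each cell costs $r^3\Lambda^{O(1)}$ bit operations.

\emph{Step 6: assembly.} Each cell contributes as many modes as $\det a_\xi$ has zeros in it. So exactly $\nu$ modes are kept, and all have $|\lambda_i|<s_*$. They form a diagonal model. By the residue theorem, its Markov parameters are
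\[
\tilde G_t=\sum_{\text{cells}}\frac1{2\pi\ii}\oint_{\partial(\text{cell})}z^{t-1}C_0(xI-A_0')^{-1}B_0\,dz .
\]
If each local transfer function is replaced by $ba_\xi^{-1}$, the interior edges cancel and the sum becomes $F'_t$. By~\eqref{eq:locerr} and Step 5,
\[
\sum_{t\ge1}\|\tilde G_t-F'_t\|\le O(T\log2T)\cdot O(\delta K_0^2M)\cdot\frac1{1-s_*}.
\]
Since $K_0$, $M$ and $s_*$ do not depend on $\delta$, we can choose $\delta$ to make this at most $\eps/4$.

The vectors $\mathbf c_i$ and $\mathbf b_i$ and the number $1/(1-s_*)$ are moderate. Rounding the modes to $O(\Lambda)$ bits therefore keeps $|\lambda_i|\le(1+s_*)/2$ and adds at most $\eps/4$ to the sum. Together with~\eqref{eq:pert}, this proves both bounds of the lemma.

\emph{Real data.} If $a$ and $b$ are real, so is $a_\xi$. The grid is symmetric under conjugation. For a cell in the open lower half-plane, use the conjugates of the modes of its mirror image. Each conjugate pair gives a real block of size two.

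The $O(\log2T)$ cells that meet the real axis are symmetric and have real centers, so their matrices $A_0,B_0,C_0$ are real. The spectral projector $\Pi$ of $A_0$ for such a cell is real and moderate. By the resolvent bounds, the corresponding projector of $A_0'$ approximates it to any required accuracy. The nonzero singular values of a projector are at least one. A real orthonormal basis $Q$ of the range of $\Pi$ can therefore be computed from a symmetric eigendecomposition of $\Pi\Pi^*$. The real model
\[
\big(z_0I+\rho\,Q^*A_0Q,\ \ \rho\,Q^*\Pi B_0,\ \ C_0Q\big)
\]
has the required order and realizes the contour integrals of $b_{\rm loc}a_{\rm loc}^{-1}$ around the cell. Its resolvent is moderate on the boundary of the cell. By the maximum principle it is also moderate on $|z|\geq(1+s_*)/2$. So this model can be rounded in the same way, and Step 6 applies. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

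The level in Algorithm~\ref{alg:main} satisfies $\eps/8\le\gamma-\sigma_{n+1}(\hat G)\le\eps/2$. The operator $\mathcal H(\hat G)$ has norm at most $T$ and at most $mT$ nonzero singular values. With probability at least $1-\eps/2$, $\gamma$ is at distance at least $\eps^2/(32mT)$ from all of them. Lemma~\ref{lem:frac} then applies, with $\nu\le n$.

Apply Lemma~\ref{lem:modal} to the resulting fraction with tolerance $\eps/2$. Since $F_t$ is the coefficient of $z^{-t}$ in $ba^{-1}$, inequality~\eqref{eq:symbol} gives
\[
\|\hat G-\tilde G\|_H\le\|\hat G-ba^{-1}\|_\infty+\sum_t\|F_t-\tilde G_t\|\le\gamma+\eps/2\le\sigma_{n+1}(\hat G)+\eps .
\]
The cost follows from Lemmas~\ref{lem:step}, \ref{lem:frac} and~\ref{lem:modal}.

For the second bound put $\Delta=\hat G-\tilde G$. By the decay of $\tilde G_t$, there is a moderate integer $L\ge T$ with $\sum_{t>L}\|\Delta_t\|\le\eps$. We use Landau's device for bounding partial sums. Let $\alpha_j=\binom{2j}j4^{-j}$ be the Taylor coefficients of $(1-x)^{-1/2}$, which satisfy $\alpha_j^2\le1/(j+1)$. The weights
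\[
\mu_t=\sum_{i+j=t,\ 0\le i,j<L}\alpha_i\alpha_j
\]
equal one for $t<L$ and lie in $[0,1]$ for all $t$. For $|z|=1$, multiply $\mathcal H(\Delta)$ on the left by the block row $(\alpha_iz^{-i}I)_{i<L}$ and on the right by the block column $(\alpha_jz^{-j}I)_{j<L}$. This gives
\[
\Big\|\sum_{t\ge0}\mu_t\Delta_{t+1}z^{-t}\Big\|\le(1+\ln L)\,\|\Delta\|_H .
\]
Hence $\|\Delta\|_\infty\le(1+\ln L)\|\Delta\|_H+\eps$, and $\ln L=O(\Lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:hk}}

We embed $\hat A$ in a low-rank perturbation of a shift. This lets us compute a damped impulse response of the Ho-Kalman model, to which we apply Theorem~\ref{thm:opt}.

\emph{Step 1: embedding.} Let $S=Z^*$ be the block up-shift on $\C^{pT_1}$. Put $P=UU^*$ and $\Gamma=V\Sigma^{-1}U^*$. We have $\hat H^+=S\hat H^-+Eh$, where $E$ is the last block column of the identity and $h$ is the last block row of $\hat H^+$. Define
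\[
\mathcal A=S-(I-P)SP+PEh\Gamma .
\]
Since $\hat H^-\Gamma=P$ and $\Gamma P=\Gamma$, we get $\mathcal AP=P\hat H^+\Gamma$. With~\eqref{eq:hk}, this gives
\[
\mathcal A\,U\Sigma^{1/2}=U\Sigma^{1/2}\hat A,\qquad (I-P)\mathcal A=(I-P)S(I-P).
\]
Thus $\mathcal A$ is block triangular with respect to the range of $P$ and its orthogonal complement. Its diagonal blocks are $\Sigma^{1/2}\hat A\Sigma^{-1/2}$ and a contraction. Put $\mathcal B=P\hat H^-E_1=U\Sigma^{1/2}\hat B$. Then
\begin{equation}\label{eq:tf}
\hat C(zI-\hat A)^{-1}\hat B=E_1^*(zI-\mathcal A)^{-1}\mathcal B .
\end{equation}

By~\eqref{eq:kappa}, the matrices $\Sigma^{\pm1}$, $\mathcal A$, $\hat B$ and $\hat C$ are moderate. Let $\varrho=(2\kappa)^{1/T}$. Submultiplicativity gives
\begin{equation}\label{eq:decay}
\varrho^{-t}\|\hat A^t\|\le\kappa\,2^{-t/T}\qquad(t\ge0).
\end{equation}
Also $\varrho-1\ge1/T$. Both diagonal blocks of $\mathcal A$ therefore have moderate resolvents on $|z|=\varrho$, and so does $\mathcal A$.

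\emph{Step 2: the correction has low numerical rank.} Let $N=\hat H^-(\hat H^-)^*$. By~\eqref{eq:kappa}, its $n$th and $(n+1)$st largest eigenvalues differ by at least $\kappa^{-2}$, where a missing eigenvalue counts as zero. Lemma~\ref{lem:step} finds a number $\theta$ between them at distance at least $\kappa^{-2}/4$ from both. For sufficiently small $\delta$, the projector $P$ is within $\delta$ of
\[
f(N-\theta I)=\tfrac12I+\sum_k\omega_kR_k,\qquad R_k=(N-(\theta+\zeta_k)I)^{-1}.
\]
So $P$ can be applied fast, by Lemma~\ref{lem:solve}. So can $\Gamma$ and $\Gamma^*$, because $\Gamma$ is within $\tau\kappa^3$ of $(\hat H^-)^*(N+\tau I)^{-1}P$ for every $\tau>0$. Next,
\[
(I-P)SP=(SP-PS)P,\qquad SR_k-R_kS=R_k(NS-SN)R_k .
\]
By~\eqref{eq:comm}, each of these $O(\Lambda^2)$ commutators has rank at most $2r$, with factors that can be computed fast. The term $PEh\Gamma$ has rank at most $p$.

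For any fixed $c$ we thus obtain, within the time bound, moderate matrices $X$ and $Y$ with $O(r\Lambda^2)$ columns such that
\[
\|\mathcal A-(S+XY^*)\|\le2^{-c\Lambda}.
\]
For large $c$, the resolvent of $S+XY^*$ on $|z|=\varrho$ is moderate and as close to that of $\mathcal A$ as we require.

\emph{Step 3: the damped impulse response.} Put $\mathcal R(z)=(zI-S)^{-1}=\sum_{0\le t<T_1}S^tz^{-t-1}$. The Woodbury identity gives
\[
(zI-S-XY^*)^{-1}=\mathcal R+\mathcal RX(I-Y^*\mathcal RX)^{-1}Y^*\mathcal R .
\]
The small inverse equals $I+Y^*(zI-S-XY^*)^{-1}X$, so it is moderate on $|z|=\varrho$. The coefficients of $[E_1,Y]^*\mathcal R(z)[\mathcal B,X]$ are block cross-correlations, which one product of matrix polynomials provides.

Let $L$ be a power of two, of size a large constant times $T\Lambda$. An FFT and $L$ small inversions evaluate~\eqref{eq:tf} at all points $\varrho\,\ee^{2\pi\ii l/L}$. An inverse FFT then gives the first $L$ terms of the sequence
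\[
J_t=\varrho^{-t}\hat C\hat A^{t-1}\hat B,
\]
up to aliasing. By~\eqref{eq:decay}, the aliasing and the tail $\sum_{t>L}\|J_t\|$ are at most a moderate multiple of $2^{-L/T}$. For any $\eps'\leq\eps$ with moderate reciprocal, we therefore obtain a sequence $J'$ of length $L$ with $\sum_t\|J_t-J'_t\|\le\eps'$. For real data we replace $J'$ by its real part.

\emph{Step 4: realization.} The sequence $J$ comes from a stable model of order $n$, so $\sigma_{n+1}(J')\le\eps'$. Apply Theorem~\ref{thm:opt} to $J'$, after scaling by a moderate number. This costs $r^3L\Lambda^{O(1)}=r^3T\Lambda^{O(1)}$ bit operations. With probability at least $1-\eps$ it gives a model $(A_1,B_1,C_1)$ of order at most $n$ that is within $2\eps'$ of $J'$ in Hankel norm, and so within $3\eps'$ of $J$.

Return $(\tilde A,\tilde B,\tilde C)=(\varrho A_1,\varrho B_1,C_1)$. By~\eqref{eq:symbol}, the error in its $t$th Markov parameter is at most $3\eps'\varrho^t\le6\kappa\eps'$ for $t\le T$. This proves (i).

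\emph{Step 5: similarity.} Let $\mathcal O$ be the block column $[\hat C\hat A^i]_{0\le i<T_1}$ and $\mathcal Q$ the block row $[\hat A^j\hat B]_{0\le j<T_2}$. Define $\tilde{\mathcal O}$ and $\tilde{\mathcal Q}$ in the same way from the output. The matrices $\mathcal O$ and $\mathcal Q$ are moderate. Under the hypothesis of (ii), they have rank $n$ and moderate pseudoinverses. Put
\[
W=\mathcal O^\dagger\tilde{\mathcal O},\qquad W'=\tilde{\mathcal Q}\mathcal Q^\dagger .
\]
The blocks of $\tilde{\mathcal O}\tilde{\mathcal Q}$, $\tilde{\mathcal O}\tilde A\tilde{\mathcal Q}$, $\tilde{\mathcal O}\tilde B$ and $\tilde C\tilde{\mathcal Q}$ are among the first $T$ Markov parameters of the output. By Step 4, each of
\[
WW'-I,\qquad W\tilde AW'-\hat A,\qquad W\tilde B-\hat B,\qquad \tilde CW'-\hat C
\]
has norm at most a moderate multiple of $\eps'$, with a multiplier that does not depend on $\eps'$. For small $\eps'$, the $n\times n$ matrix $WW'$ is invertible. The output then has order exactly $n$, and $W^{-1}=W'(WW')^{-1}$. Substituting this expression and taking $\eps'$ small enough proves (ii). \qed

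\end{document}
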